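# A sharp perturbation threshold for approximating robust solutions of combinatorial optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider combinatorial optimization problems in which every weight may deviate from its initial value by a fixed rational fraction $\delta$. We ask when a solution with nearly minimum worst-case regret can be found in polynomial time. For an NP-hard problem this is intractable at $\delta=0$. We show that it can become tractable for larger $\delta$, and we locate the transition. For the maximum separable assignment problem with a polynomially solvable single-bin problem, the threshold is exactly $\delta^*=\sqrt5-2$. Above it, the absolute regret is approximable within $2\delta/(\delta-\delta^*)$ and the relative regret within a constant. Below it, no finite ratio is attainable. The positive result extends to the generalized assignment problem. We also consider all problems built from explicitly listed choices and finitely many types of local constraints. For each of them we determine the best ratio for the absolute regret up to a factor of four. All negative results assume that NP has no randomized quasi-polynomial algorithms.

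**Keywords:** robustness and sensitivity analysis, minmax regret, accuracy radius, separable assignment, approximation threshold.

## 1. Introduction

In minmax regret optimization (see Kouvelis and Yu, 1997) a solution is chosen before the weights are known and is then compared with the optimum in hindsight. Libura (2009) studied the model in which all weights may change independently by a fraction $\delta$ of their initial values. He treated the minimum regret as a function of $\delta$ and bounded the range of $\delta$ in which an initially optimal solution stays robust; see also Chassein and Goerigk (2018). This analysis starts from an optimal solution of the initial problem. So does the general 2-approximation algorithm of Kasperski and Zieliński (2006) for the absolute regret.

When the initial problem is NP-hard, such a solution is not available. The regret version is then usually regarded as inapproximable, because at $\delta=0$ any finite ratio forces exact optimality. For this reason Ganesh et al. (2020) and Klasing et al. (2026) allow an additional error proportional to the optimal value, which may be arbitrarily larger than the minimum regret. The objection, however, concerns exact data only. In this paper we ask *how inaccurate the data must be for the regret itself to become approximable*.

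Our first result answers this question for the class of problems defined in Section 2, in which agents choose from explicit lists and interact through finitely many types of local constraints. With each such problem we associate a number $K(\delta)\in[0,\infty]$, defined by a local random experiment. The best polynomial-time ratio for the absolute regret lies between $\max\{1,K(\delta)\}$ and $2+2K(\delta)$. Both regrets, absolute and relative, are approximable within a constant exactly when $K(\delta)$ is finite. Throughout, $\delta$ is a fixed rational number, and the negative results use the following hypothesis.

**(H)** NP is not contained in randomized time $2^{(\log n)^{O(1)}}$.

Our second result concerns the separable assignment problem of Fleischer et al. (2011), with a polynomially solvable single-bin problem. Its threshold is
$$\delta^*=\sqrt5-2\approx 23.6\%.$$
Below $\delta^*$ no finite ratio is attainable. Above it the best ratio is finite, and it has order $1/(\delta-\delta^*)$ as $\delta$ decreases to $\delta^*$. The algorithm also applies to the maximization form of the generalized assignment problem. Regret versions of generalized assignment have previously been treated by exact and heuristic methods (Wu et al., 2018).

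Instances of zero regret are essentially the stable instances of Bilu and Linial (2012), with stability factor $(1+\delta)/(1-\delta)$. Our results show that the stability threshold of separable assignment is the golden ratio. Makarychev et al. (2014) solve sufficiently stable cut problems by proving that a relaxation is integral. Balcan et al. (2020) found a sharp stability threshold for a bottleneck objective, the $k$-center problem. For the $k$-means objective, Friggstad et al. (2019) and Paradise (2020) prove hardness at some small positive level of stability. We know of no earlier sharp threshold in $\delta$ for the approximability of regret.

Several tools are borrowed. Generating regret constraints inside the ellipsoid method follows Ganesh et al. (2020). The reduction uses standard algebraic proof checking (Shen, 1992; Arora et al., 1998) and random set systems in the spirit of Feige (1998). The idea that one local experiment governs both the algorithm and the hardness is familiar from Raghavendra (2008).

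The paper is organized as follows. In Section 2 we describe the model and define $K$. Sections 3 and 4 give the upper and lower bounds. In Section 5 we determine the threshold for separable assignment. Section 6 contains concluding remarks.

## 2. The regret function and the critical ratio

Let $E$ be a finite set with positive rational initial weights $c^o$, and let $\mathcal F\subseteq2^E$ be the family of feasible solutions. The weight $w(c,X)=\sum_{e\in X}c(e)$ is to be minimized or maximized. Denote the optimal weight by $v(c)$, and assume $v(c^o)>0$. We write $w(X)=w(c^o,X)$, and put $f=w$ for minimization and $f=-w$ for maximization.

For $\delta\in[0,1)$ let $C(c^o,\delta)$ be the set of vectors $c$ with $|c(e)-c^o(e)|\le\delta c^o(e)$ for all $e$, and let
$$\lambda=\frac{1+\delta}{1-\delta}.$$
The worst-case absolute and relative regrets of $X\in\mathcal F$ are
$$R(X)=\max_{c\in C(c^o,\delta)}|w(c,X)-v(c)|,\qquad a(X,\delta)=\max_{c\in C(c^o,\delta)}\frac{|w(c,X)-v(c)|}{v(c)} .$$
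Their minima over $\mathcal F$ are denoted by $R^*$ and $z(\delta)$. In the terminology of Libura (2009), $a$ is the *accuracy function* and $z$ is the *regret function*. The *accuracy radius* of an optimal solution $X$ is the supremum of those $\delta$ for which $a(X,\delta)=0$. An algorithm has *ratio* $\kappa$ if it always returns $X$ with $R(X)\le\kappa R^*$ or, for the relative regret, with $a(X,\delta)\le\kappa z(\delta)$.

Let $\otimes$ denote the symmetric difference. Maximizing over each weight separately gives
$$R(X)=\max_{Y\in\mathcal F}\rho(X,Y),\qquad \rho(X,Y)=f(X)-f(Y)+\delta\,w(X\otimes Y). \tag{1}$$
Moreover,
$$\frac{R(X)}{(1+\delta)v(c^o)}\le a(X,\delta)\le\frac{R(X)}{(1-\delta)v(c^o)}. \tag{2}$$

We now describe the class of problems. A *type* $\tau$ consists of:

- an arity $k\ge0$, a finite set $\Sigma$ of *signals*, and a finite set $E_\tau$ of elements;
- a nonempty family $\mathcal F_\tau(s)\subseteq2^{E_\tau}$ for each $s\in\Sigma^k$;
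- a nonempty set of admissible positive rational weight vectors on $E_\tau$, closed under multiplication by positive rationals.

A *language* $\Lambda$ is a finite set of types together with a direction of optimization. We always include in it the type of arity zero with one compulsory element.

An instance of the problem $\mathrm P(\Lambda)$ has *agents* and *sites*. Each agent has an explicit nonempty list of *configurations*. Each site has a type $\tau$, its own copy of $E_\tau$ with admissible weights, and $k$ distinct agents. For each of these agents, a table specifies the signal that each configuration sends to the site. To form a feasible solution, choose one configuration per agent, choose at each site a member of $\mathcal F_\tau(s)$ for the received signals $s$, and take the union of these sets.

A *test* is a finite list of triples $(\tau,c,\pi)$. Here $c$ is admissible for $\tau$, and $\pi$ is a distribution on the pairs $(s,A)$ with $A\in\mathcal F_\tau(s)$. Draw $(s,A)$ from $\pi$. For $t\in[0,1]$, form $s^t$ by replacing each coordinate of $s$, independently with probability $t$, by a fresh sample from its marginal distribution. Summing over the triples, and evaluating $f$ and $\rho$ with the weights $c$, define
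$$g(t)=\sum\mathbb E\max_{B\in\mathcal F_\tau(s^t)}\rho(A,B),\qquad \ell=\sum\Big(\mathbb E\min_{B\in\mathcal F_\tau(s^1)}f(B)-\mathbb E f(A)\Big). \tag{3}$$
Thus $\ell$ is the loss caused by making the signals independent, and $g(t)$ is the regret exposed by resampling them. Observe that $g(0)\ge0$. The *critical ratio* is
$$K=K(\Lambda,\delta)=\inf\Big\{\kappa\ge0:\ \ell\le\kappa\max_{t\in[0,1]}g(t)\ \text{ for every test}\Big\}, \tag{4}$$
with $\inf\emptyset=\infty$. It is nonincreasing in $\delta$, since $g$ is nondecreasing in $\delta$ and $\ell$ does not depend on it.

**Example 1.** Consider maximization with a type of arity two, binary signals and elements $e_1,e_2$. The site may choose at most one element, and $e_i$ is available when signal $i$ equals 1. Take the weights $(1,1/\lambda)$. Let $\pi$ give $((1,0),\{e_1\})$ probability $1-p$ and $((0,1),\{e_2\})$ probability $p$.

If $A=\{e_1\}$, the largest value of $\rho(A,B)/(1-\delta)$ is $0$ when some element is available, and $-1$ otherwise. If $A=\{e_2\}$, it is $\lambda-1/\lambda$ when $e_1$ is available, and at most $0$ otherwise. Hence
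$$g(t)\le(1-\delta)\,t\,p(1-p)\Big(\lambda-\frac1\lambda-1+p\Big),\qquad \ell=\frac{p(1-p)}\lambda .$$
The expression $\lambda-1/\lambda-1$ changes sign at $\varphi=(1+\sqrt5)/2$, which corresponds to $\delta=\delta^*$. Letting $p\to0$, we obtain
$$K=\infty\quad(\delta<\delta^*),\qquad K\ge\frac{1-\delta}{\delta^2+4\delta-1}\quad(\delta>\delta^*). \tag{5}$$

## 3. Upper bounds for the approximation ratio

We shall look for a feasible solution $X$ satisfying
$$f(X)\le f(Y)+\kappa R(Y)\qquad\text{for all }Y\in\mathcal F. \tag{6}$$
The following extension of the argument of Kasperski and Zieliński (2006) shows that this suffices.

**Lemma 1.** *If (6) holds, then $R(X)\le(2+2\kappa)R^*$ and $a(X,\delta)\le\lambda(2+2\kappa)z(\delta)$.*

*Proof.* By (1), $\rho$ satisfies the triangle inequality, and $\rho(X,Y)=\rho(Y,X)+2(f(X)-f(Y))$. Therefore, for every $Y\in\mathcal F$,
$$R(X)\le\rho(X,Y)+R(Y)\le(2+2\kappa)R(Y).$$
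The second assertion follows from (2). ■

The right-hand side of (6) may be hard even to evaluate. The next lemma needs only affine lower bounds on it.

**Lemma 2.** *Fix a rational $\kappa\ge0$. Let each vector $\chi$ of a set $\mathcal X\subseteq\{0,1\}^N$ encode a feasible solution $Y_\chi$, where $N$ is polynomial and every feasible solution has an encoding. Suppose that a polynomial procedure, given $x\in\mathbb Q^N$, returns either a hyperplane strictly separating $x$ from $\mathcal X$, or a solution $X\in\mathcal F$ and a rational affine function $L$ such that*
$$L(x)\ge f(X),\qquad L(\chi)\le f(Y_\chi)+\kappa R(Y_\chi)\quad(\chi\in\mathcal X). \tag{7}$$
*Then a solution satisfying (6) can be found in polynomial time.*

*Proof.* Scale the weights to integers. For an integer $u$, let $P_u$ be the convex hull of those $\chi\in\mathcal X$ for which $f(Y_\chi)+\kappa R(Y_\chi)<u$. Say that a call of the procedure *succeeds* if it returns $X$ with $f(X)<u$. Every other call separates $x$ from $P_u$. Indeed, if it returns $L$, then $L(x)\ge u$, whereas $L<u$ on $P_u$.

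Given a strong separation oracle for a polytope with 0–1 vertices, the ellipsoid method finds a point of it, or proves it empty, in polynomial time (Grötschel et al., 1988, Section 6.4). Run this method on $P_u$ with our procedure as the oracle, stopping at the first success. If the method outputs a point of $P_u$, a call at that point must succeed. Thus we either find $X$ with $f(X)<u$, or prove that $f(Y)+\kappa R(Y)\ge u$ for all $Y$.

The second outcome occurs for $u=-w(E)$, and the first for $u>(1+2\kappa)w(E)$. Bisection yields an integer $u$ with the second outcome at $u$ and the first at $u+1$. The solution found at $u+1$ has $f(X)\le u$, which gives (6). ■

**Theorem 1.** *Fix a language $\Lambda$, a rational $\delta\in[0,1)$ and $\kappa>K(\Lambda,\delta)$. A solution of $\mathrm P(\Lambda)$ satisfying (6) can be found in polynomial time.*

*Proof.* We may assume that $\kappa$ is rational. Encode a solution by indicators of the configuration of each agent and of the pair $(s,A)$ at each site. The encodings satisfy the following linear constraints: the variables of each agent, and of each site, form a probability distribution, and an agent and a site induce the same distribution of the signal between them. If $x$ violates one of these constraints, return it.

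Otherwise the site distributions of $x$ form a test, with quantities $g$ and $\ell$. Extend $f$ linearly to $x$. Let the agents choose independently according to $x$, and let each site choose its best available set. The expected objective value is $f(x)+\ell$. Since the arities are bounded, the method of conditional expectations gives in polynomial time a solution $X$ with $f(X)\le f(x)+\ell$.

Next find a rational $t\in[0,1]$ with $\ell\le\kappa g(t)$. If $\ell\le0$, take $t=0$. Otherwise $\max g\ge\ell/\kappa'$ for a fixed rational $\kappa'\in(K,\kappa)$. It is then enough to maximize the univariate polynomial $g$ within additive error $\ell/\kappa'-\ell/\kappa$, which takes polynomial time.

For any encoding $\chi$, resample the configuration of each agent from $x$, independently with probability $t$. Let each site replace its set $A$ by an available set $B$ maximizing $\rho(A,B)$. This produces a random feasible solution $Y'$, so
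$$G(\chi):=\mathbb E\,\rho(Y_\chi,Y')\le R(Y_\chi).$$
The contribution of a site to $G(\chi)$ depends only on its pair $(s,A)$. Hence $G$ is a linear function with efficiently computable coefficients. By the consistency constraints, $G(x)=g(t)$. Thus $L=f+\kappa G$ satisfies (7), and Lemma 2 applies. ■

## 4. Lower bounds for the approximation ratio

A gap in the optimal value is not enough for our purpose. To bound the regret of an intended solution, we must control every competing solution. Lemma 3 provides this control. We use two published results.

First, under (H), no quasi-polynomial algorithm distinguishes unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment (Valiant and Vazirani, 1986).

Second, we use the following weak form of the low-degree test of Arora and Sudan (2003). There is an absolute constant $C$ with this property. Let $0<\eta\le1/2$, let $\mathbb F$ be a field of order $q\ge(md/\eta)^C$, and let $H:\mathbb F^m\to\mathbb F$. Suppose that, on average over all lines, $H$ agrees with the best univariate polynomial of degree at most $d$ on a fraction at least $\eta$ of the line. Then $H$ agrees with some polynomial of total degree at most $d$ on a fraction at least $\eta^C$ of $\mathbb F^m$.

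**Lemma 3.** *Fix $\varepsilon\in(0,1)$. From a 3-CNF formula $\psi$ one can construct in quasi-polynomial time a field $\mathbb F$ of characteristic two and order $q\ge1/\varepsilon$, finite sets $I,\Theta,\Xi$, a map $\Gamma:I\times\Theta\to\Xi$, and lists $\mathcal L_i$, $i\in I$, of functions $\Theta\to\mathbb F$, with the following properties.*

*All fibres of $\Gamma$ have the same size, and no $i$ occurs in more than a fraction $\varepsilon$ of the pairs in a fibre. Choose any $\sigma_i\in\mathcal L_i$, $i\in I$. Draw $x\in\Xi$ uniformly, draw $(i,\theta)$ and $(i',\theta')$ independently and uniformly from its fibre, and put $\alpha=\sigma_i(\theta)$, $\alpha'=\sigma_{i'}(\theta')$.*

*(i) If $\psi$ is unsatisfiable, then $\Pr[\alpha=\alpha']\le\varepsilon$.*

*(ii) If $\psi$ has exactly one satisfying assignment, then there is $Q^*:\Xi\to\mathbb F$, not depending on the $\sigma_i$, such that $Q^*(\Gamma(i,\cdot))\in\mathcal L_i$ for all $i$, and*
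$$\Pr[\alpha=\alpha'\ne Q^*(x)]\le\varepsilon\Pr[\alpha\ne Q^*(x)]. \tag{8}$$

*Proof.* *Encoding of assignments.* Let $n$ be the size of $\psi$. After adding variables forced to be false, index the variables by $\{0,1\}^s$, where $s=O(\log n)$. For each variable add a clause saying that it is true or false. Represent a clause by
$$y=(y^1,y^2,y^3,b_1,b_2,b_3)\in\{0,1\}^M,\qquad M=3s+3,$$
meaning that variable $y^j$ has value $b_j$ for some $j$. Let $\Phi$ be the multilinear extension over $\mathbb F$ of the indicator of the set of clauses.

Write $\mathsf L_jP=(1-y_j)P|_{y_j=0}+y_jP|_{y_j=1}$, where $y_j$ is the $j$th coordinate. For a polynomial $A$ in $s$ variables and polynomials $P_0,\dots,P_M$ in $M$ variables, consider the identities
$$A=\mathsf L_jA\ \ (j\le s),\qquad P_0=\Phi\prod_{j=1}^3\big(A(y^j)-b_j\big),\qquad P_j=\mathsf L_jP_{j-1}\ \ (1\le j\le M),\qquad P_M=0 .$$
They say that $A$ is multilinear, they determine all $P_j$ from $A$, and they require $P_0$ to vanish on $\{0,1\}^M$. The added clauses force $A$ to be Boolean on $\{0,1\}^s$. Hence the solutions correspond bijectively to the satisfying assignments, and they have degrees at most $2M$.

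Fix distinct $\omega_0,\dots,\omega_{M+1}\in\mathbb F$. Combine a solution into the unique polynomial $Q(y_0,y)$ of degree at most $M+1$ in $y_0$ such that
$$Q(\omega_j,y)=P_j(y)\quad(j\le M),\qquad Q(\omega_{M+1},y)=A(y^1).$$
Call such polynomials *proper*. They have $m=M+1$ variables and total degree at most $d=3M+1$. Properness is expressed by the identities above and two more: the Lagrange interpolation formula in $y_0$, and $Q(\omega_{M+1},y)=Q(\omega_{M+1},y^1,0,\dots,0)$.

Checking all these identities at one point $\bar y\in\mathbb F^m$ requires the values of $Q$ at $r=O(M)$ points $\xi_1(\bar y),\dots,\xi_r(\bar y)$. If $Q$ has degree at most $d$, each identity has degree at most $4d$ in $\bar y$. By the Schwartz–Zippel lemma, an improper $Q$ of degree at most $d$ passes the check at a fraction at most $4d/q$ of the points. In case (ii), let $Q^*$ be the only proper polynomial.

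*Construction.* Put $\eta=\varepsilon^2/32$. Let $q$ be the least power of two exceeding $(mrd/\eta)^{C'}$, where $C'$ is a sufficiently large constant. Fix distinct $\zeta_1,\dots,\zeta_r\in\mathbb F$ and put $Z(u)=\prod_j(u-\zeta_j)$. Let $\xi_{\bar y}(u)$ be the curve of degree less than $r$ with $\xi_{\bar y}(\zeta_j)=\xi_j(\bar y)$. Set
$$\Xi=\mathbb F^m,\qquad I=\Xi^3,\qquad \Theta=\{(u,u')\in\mathbb F^2:Z(u)\ne0\}.$$
For $i=(\bar y,\mathbf a,\mathbf b)$ define
$$\Gamma_i(u,u')=\xi_{\bar y}(u)+Z(u)\,\mathbf a+u'\,\mathbf b,\qquad \Gamma(i,\theta)=\Gamma_i(\theta).$$
The list $\mathcal L_i$ consists of the polynomials $\sigma(u,u')$ of total degree at most $rd$, and degree at most $d$ in $u'$, whose values $\sigma(\zeta_j,0)$ pass the check at $\bar y$. In case (ii) it contains $Q^*\circ\Gamma_i$.

All these objects have quasi-polynomial size. For fixed $\theta$ and uniform $i$, the point $\Gamma_i(\theta)$ is uniform. So the fibres have equal sizes, and one $i$ occupies a fraction at most $|\Xi|/|I|\le\varepsilon$ of a fibre. Two distinct polynomials of degree at most $rd$ agree on a fraction at most $2rd/q\le1/2$ of $\Theta$.

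Let $T=I$ in case (i), and $T=\{i:\sigma_i\ne Q^*\circ\Gamma_i\}$ in case (ii). Put $\mu=|T|/|I|$. For $b\in\mathbb F$, let $\nu_x(b)$ be the fraction of pairs $(i,\theta)$ in the fibre of $x$ with $i\in T$ and $\sigma_i(\theta)=b$. We shall prove that
$$S:=\mathbb E_x\sum_b\nu_x(b)^2\le\varepsilon\mu/2. \tag{9}$$
This gives (i). It also gives (ii), because the left-hand side of (8) is at most $S$, and $\Pr[\alpha\ne Q^*(x)]\ge\mu/2$.

*The case $\mu\le\varepsilon/4$.* Put $\Delta(x)=\sum_b\nu_x(b)-\mu$, a function of mean zero, and $\|\Delta\|^2=\mathbb E_x\Delta(x)^2$. For uniform $i$, the points $\Gamma_i(u_1,u_1')$ and $\Gamma_i(u_2,u_2')$ are independent unless $(Z(u_1),u_1')$ and $(Z(u_2),u_2')$ are proportional. This exception concerns a fraction $1/q$ of $\Theta^2$. Therefore
$$\mathbb E_i\big(\mathbb E_\theta\Delta(\Gamma_i(\theta))\big)^2\le\|\Delta\|^2/q.$$
By the Cauchy–Schwarz inequality,
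$$\|\Delta\|^2=\mathbb E_i\big[\mathbf 1_T(i)\,\mathbb E_\theta\Delta(\Gamma_i(\theta))\big]\le\sqrt{\mu/q}\;\|\Delta\|.$$
Hence $S\le\mu^2+\|\Delta\|^2\le\mu^2+\mu/q$, which gives (9).

*The case $\mu>\varepsilon/4$.* If (9) fails, then $S>4\eta$. Define a random function $H:\Xi\to\mathbb F$, independently at each point. It takes the value $b$ with probability $\nu_x(b)$, and a uniform value with the remaining probability.

The fraction of pairs $(i,\theta)$ with $\sigma_i(\theta)=H(\Gamma_i(\theta))$ has expectation at least $S$. So it is at least $2\eta$ with probability at least $2\eta$. For fixed $u$ with $Z(u)\neq0$, the line $\Gamma_i(u,\cdot)$ has a uniform base point and an independent uniform direction, and $\sigma_i(u,\cdot)$ has degree at most $d$. Discarding the zero direction costs at most $q^{-m}\le\eta$. By the low-degree test, with probability at least $2\eta$ the function $H$ has agreement at least $\eta^C$ with some polynomial of degree at most $d$.

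On the other hand, fix such a polynomial $Q$. If $i\in T$ and $\sigma_i=Q\circ\Gamma_i$, then $Q$ is improper and passes the check at $\bar y$. Thus the expected agreement of $H$ with $Q$ is at most
$$(4d+2rd+1)/q\le\eta^C/2.$$
There are at most $q^{(d+1)^m}$ polynomials $Q$. By Hoeffding's inequality, the probability that one of them has agreement at least $\eta^C$ is at most
$$q^{(d+1)^m}\exp(-\eta^{2C}q^m/2)<2\eta.$$
This contradiction proves (9). ■

**Theorem 2.** *Assume (H). Fix a language $\Lambda$, a rational $\delta\in[0,1)$ and $0\le\kappa<K(\Lambda,\delta)$. No polynomial algorithm for $\mathrm P(\Lambda)$ guarantees (6), and none has ratio $\kappa$ for the absolute or the relative regret.*

*Proof.* Take a test with $\ell>\kappa\max g$. By continuity we may assume that its probabilities are dyadic rationals. Put $f_0=\sum\mathbb Ef(A)$. Apply Lemma 3 with a small $\varepsilon$. The constants in $O(\varepsilon)$ below depend only on the test and on $\kappa$. If some list is empty, declare $\psi$ unsatisfiable. Otherwise let $I$ be the set of agents, with lists $\mathcal L_i$.

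Consider a triple $(\tau,c,\pi)$ of arity $k$. Fix a map from $\mathbb F$ to the pairs $(s,A)$ which carries the uniform distribution to $\pi$. Compose it with a uniform polynomial over $\mathbb F$ of degree at most $k$. The resulting random function $h$ has independent values, each with distribution $\pi$, at any $k+1$ distinct arguments.

Draw $x\in\Xi$, independent pairs $(i_1,\theta_1),\dots,(i_k,\theta_k)$ from its fibre, and $h$. For every outcome create a site of type $\tau$, with weights $c$ multiplied by the probability of the outcome. In configuration $\sigma$, agent $i_j$ sends the $j$th signal of $h(\sigma(\theta_j))$. Omit the sites with a repeated agent; their total probability is $O(\varepsilon)$. Doing this for every triple gives an instance of quasi-polynomial size.

Suppose that $\psi$ is unsatisfiable. For any configurations, the values $\sigma_{i_j}(\theta_j)$ are pairwise distinct except with probability $O(\varepsilon)$. When they are distinct, the signals are distributed as $s^1$. Thus every feasible solution $X$ satisfies
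$$f(X)\ge f_0+\ell-O(\varepsilon). \tag{10}$$

Suppose that $\psi$ has exactly one satisfying assignment. Give each agent the configuration $Q^*\circ\Gamma_i$, and let each site choose the set $A$ of $h(Q^*(x))$. This is a feasible solution $X^*$ with $f(X^*)\le f_0+O(\varepsilon)$.

Consider any feasible $Y$, obtained from configurations $\sigma_i$. Call a pair in the fibre of $x$ *wrong* if $\sigma_i(\theta)\ne Q^*(x)$, and let $t_x$ be the fraction of wrong pairs. Given $x$, the $k$ pairs of a site are wrong independently, each with probability $t_x$. By (8), the wrong values are pairwise distinct except with total probability $O(\varepsilon)$. When they are distinct, the corresponding signals are independent samples from the marginals, independent also of $h(Q^*(x))$. This is the experiment defining $g(t_x)$, so
$$\rho(X^*,Y)\le\mathbb E_x\,g(t_x)+O(\varepsilon).$$
Hence $R(X^*)\le\max g+O(\varepsilon)$.

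Both (6) and ratio $\kappa$ for the absolute regret imply
$$f(X)\le f(X^*)+\kappa R(X^*)\le f_0+\kappa\max g+O(\varepsilon).$$
For small $\varepsilon$ this is below the bound (10). The algorithm would therefore distinguish the two cases, contrary to (H).

For the relative regret, add a compulsory element of weight $W$. Absolute regrets do not change, and
$$\frac{R(X)}{(1-\delta)W+2w(E)}\le a(X,\delta)\le\frac{R(X)}{(1-\delta)W},$$
where $E$ is the original ground set. For large $W$, ratio $\kappa$ for the relative regret yields a ratio smaller than $K$ for the absolute regret. The same addition ensures $v(c^o)>0$ in the instances above. ■

Lemma 1 and Theorems 1 and 2 give the following classification.

**Corollary 1.** *Assume (H). For every language $\Lambda$ and rational $\delta\in[0,1)$, the infimum of the polynomial-time ratios $\kappa\ge1$ for the absolute regret lies between $\max\{1,K\}$ and $2+2K$. For either regret, a constant ratio is attainable if and only if $K(\Lambda,\delta)<\infty$. In particular, there is a threshold $\delta(\Lambda)\in[0,1]$ such that a constant ratio is attainable above it and unattainable below it.*

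## 5. The threshold for the separable assignment problem

In the *separable assignment problem* each bin $i$ has a family $\mathcal I_i$ of sets of items, closed under taking subsets. We assign disjoint sets $S_i\in\mathcal I_i$ to the bins so as to maximize the total profit. The elements are the pairs $(i,j)$ with $\{j\}\in\mathcal I_i$, and their initial weights are the profits $c_{ij}>0$. The *single-bin problem* is to maximize a nonnegative linear function over one family $\mathcal I_i$. In the *generalized assignment problem* each $\mathcal I_i$ is given by a knapsack constraint.

An item may be acceptable to any number of bins, so we apply Lemma 2 directly. We first study a single item.

Let $c_1,\dots,c_n\ge0$ and $p_1,\dots,p_n\ge0$, with $\sum p_i\le1$. Bin $i$ is the *owner* with probability $p_i$; with the remaining probability there is no owner. Independently of this and of each other, the bins become *bidders* with probabilities $p_i$. For a parameter $\gamma\ge0$, the *payoff* of bidder $i$ is $c_i$ if it is the owner, and $\gamma c_i$ otherwise. Put
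$$D(\gamma)=\mathbb E[\text{largest payoff}]-\sum_ip_ic_i,$$
where the largest payoff is zero if nobody bids.

**Lemma 4.** *$D(\varphi)\ge0$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* Let $\beta=1/\varphi=\varphi-1$, and order the bins so that $c_1\ge\dots\ge c_n$. Give the item to the first bidder, with one exception: if this bidder is the owner and there is a second bidder, give it to the second with probability $\beta$. The expected payoff of this rule is linear in $c$. It therefore suffices to bound it when $c_1=\dots=c_k=1$ and all other $c_i$ vanish. Put
$$P=\sum_{i\le k}p_i,\qquad V=\prod_{i\le k}(1-p_i),\qquad V_i=\prod_{j\le k,\ j\ne i}(1-p_j).$$

If one of the first $k$ bins bids, the payoff is $\varphi$ unless the first bidder $i$ is the owner. That event splits into two cases.

- Another of the first $k$ bins bids. This has probability at most $p_i^2(1-V_i)$, and the expected payoff is $2-\beta=\varphi-(2\beta-1)$.
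- None of the others bids. This has probability $p_i^2V_i$, and the expected payoff is at least $1-\beta(1-P)=\varphi-\beta(2-P)$.

With $b=1-\beta P>0$, the expected payoff minus $P$ is thus at least
$$F=\varphi(1-V)-P-\sum_{i\le k}p_i^2\,(2\beta-1+bV_i).$$
For $k=1$ we have $F=\beta P(1-P)^2\ge0$. It remains to show that replacing $p_1,p_2$ by their sum does not increase $F$.

Let $U$ and $U'$ be the probabilities that none, and exactly one, of the bins $3,\dots,k$ bids. Direct expansion shows that the replacement decreases $F$ by
$$p_1p_2\big[\,4\beta-2-\varphi U+b\big((2+P)U-U'\big)\big].$$
Since $U'\le1-U$, the bracket is at least
$$4\beta-2-b+U\big(b(3+P)-\varphi\big).$$
This is affine in $U$, and $1-P\le U\le1$. At $U=1$ it equals $(1-P)(3\beta-1+\beta P)\ge0$. At $U=1-P$ it equals
$$3\beta-1-(1+\beta)P+(2\beta-1)P^2+\beta P^3 .$$
By the tangent inequalities $P^2\ge1.6P-0.64$ and $P^3\ge1.92P-1.024$, the last expression is at least
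$$0.696\beta-0.36+(4.12\beta-2.6)P\ \ge\ 0.07-0.06P\ >\ 0. \qquad ■$$

The function $D$ is convex, and $D(0)=-\sum_i c_ip_i(1-p_i)$. For $\lambda>\varphi$, Lemma 4 and convexity on $[1,\lambda]$ and on $[0,\lambda]$ give
$$-D(1)\le\frac{\varphi-1}{\lambda-\varphi}\,D(\lambda),\qquad D(\lambda)\ge\Big(\frac\lambda\varphi-1\Big)\sum_ic_ip_i(1-p_i). \tag{11}$$

**Theorem 3.** *Fix a rational $\delta\in(\delta^*,1)$. If the single-bin problem is polynomially solvable, then one can find in polynomial time a separable assignment $X$ with*
$$R(X)\le\frac{2\delta}{\delta-\delta^*}\,R^*,\qquad a(X,\delta)\le\frac{1+\delta}{1-\delta}\cdot\frac{2\delta}{\delta-\delta^*}\,z(\delta).$$
*For the generalized assignment problem, the same holds with both ratios increased by an arbitrarily small fixed positive number.*

*Proof.* Put
$$\kappa_0=\frac{\varphi-1}{(1-\delta)(\lambda-\varphi)}=\frac{\delta^*}{\delta-\delta^*},$$
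so that $2+2\kappa_0=2\delta/(\delta-\delta^*)$. We construct the procedure of Lemma 2 for a rational $\kappa>\kappa_0$, encoding solutions by incidence vectors.

If $x$ violates $x\ge0$ or some inequality $\sum_ix_{ij}\le1$, return that constraint. Otherwise consider the single-item experiment for item $j$, with owner probabilities $y_{ij}$ and bidding probabilities $r_{ij}$. Let $D_j(y,r,\gamma)$ be the expected largest payoff minus $\sum_ic_{ij}y_{ij}$. It is affine in $y$ and can be computed by sorting the payoffs for each owner. Define
$$L_r(y)=f(y)+\kappa(1-\delta)\sum_jD_j(y,r,\lambda).$$

Suppose that $r$ is the incidence vector of sets $S_i\in\mathcal I_i$, not necessarily disjoint. If $y$ encodes a feasible solution $Y$, giving each item to a bidder with the largest payoff yields a feasible $Y'$ with
$$\rho(Y,Y')=(1-\delta)\sum_jD_j(y,r,\lambda).$$
So $L_r$ satisfies the second condition of (7). Giving each item to a bidder with the largest profit yields a feasible $X_r$ with $w(X_r)=w(x)+\sum_jD_j(x,r,1)$. The first condition of (7) therefore reads
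$$J(r):=\sum_j\big[D_j(x,r,1)+\kappa(1-\delta)D_j(x,r,\lambda)\big]\ge0 .$$
For the fractional choice $r=x$, (11) gives
$$J(x)\ge(\kappa-\kappa_0)(1-\delta)\Big(\frac\lambda\varphi-1\Big)\sum_{i,j}c_{ij}x_{ij}(1-x_{ij}). \tag{12}$$

Starting from $r=x$, we make $r$ integral one bin at a time. With the other bins fixed, $J$ is affine in $(r_{ij})_j$, with slopes $0\le\omega_j\le(1+2\kappa)c_{ij}$. Let $\hat S=\{j:x_{ij}>1/2\}$. Find $S_i\in\mathcal I_i$ such that
$$\omega(S)-\varepsilon\,\omega(S\otimes\hat S)\le\omega(S_i)\qquad\text{for all }S\in\mathcal I_i. \tag{13}$$
An exact single-bin algorithm achieves this with $\varepsilon=0$.

For a knapsack constraint on $n$ items we can achieve any fixed $\varepsilon>0$. For each $j$, fix all items of $\omega$-value greater than $\omega_j$ to agree with $\hat S$. If this is feasible, solve the remaining problem with relative error $\varepsilon/n$ (Ibarra and Kim, 1975), hence with additive error at most $\varepsilon\omega_j$. Take the best of these solutions and $\hat S$, if $\hat S$ is feasible. For $S\ne\hat S$, choosing $j\in S\otimes\hat S$ with the largest $\omega_j$ proves (13).

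Inequality (13) is linear in the incidence vector of $S$. If $(x_{ij})_j$ violates it, return it as a separating hyperplane. Otherwise replace $(r_{ij})_j$ by the incidence vector of $S_i$. This decreases $J$ by at most
$$\varepsilon\sum_j\omega_j\min\{x_{ij},1-x_{ij}\}\le2\varepsilon(1+2\kappa)\sum_jc_{ij}x_{ij}(1-x_{ij}).$$
If $\varepsilon$ is small enough in terms of $\delta$ and $\kappa$, then (12) shows that $J(r)\ge0$ at the end. Lemmas 2 and 1 now give the ratios $2+2\kappa$ and $\lambda(2+2\kappa)$.

Finally, with an exact single-bin algorithm the running time is polynomial in the encoding length of $\kappa$. For integer weights, the numbers $(f(X)-f(Y))/R(Y)$ with $R(Y)>0$ are rationals of polynomially bounded length. Since $\kappa_0$ is a quadratic irrational, we may choose $\kappa$ of polynomial length so that none of them lies in $(\kappa_0,\kappa]$. Then (6) holds with $\kappa_0$ itself. ■

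**Theorem 4.** *Assume (H). Consider separable assignment with the maximal sets of each $\mathcal I_i$ listed explicitly, and with each item acceptable to at most two bins. Let $\delta\in[0,1)$ be rational.*

*(a) If $\delta<\delta^*$, no polynomial algorithm finds an initially optimal solution for all instances with $z(\delta)=0$. Hence, for either regret, no finite ratio is attainable, even one depending on the input size.*

*(b) If $\delta>\delta^*$, no polynomial algorithm has, for either regret, a ratio smaller than $(1-\delta)/(\delta^2+4\delta-1)$.*

*Proof.* Instances over the type of Example 1 are assignment problems of the stated kind. Agents are bins, sites are items, and a configuration permits any set of items to which it sends the signal 1. A compulsory element can be represented by a separate bin with its own item, since adding this pair to a solution increases neither regret. Part (b) now follows from Theorem 2 and (5).

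For (a), choose a dyadic $p\in(0,1)$ such that $\gamma:=1-p-\lambda+1/\lambda>0$. Apply the construction of Theorem 2 to the test of Example 1. We show that $R(X^*)=0$ when $\psi$ has exactly one satisfying assignment.

Fix a feasible $Y$, the point $x$ and the two pairs from its fibre. Let $\alpha,\alpha'$ be their values under the configurations of $Y$, and let $\alpha^*=Q^*(x)$. Average the contribution of the site to $\rho(X^*,Y)$ over $h$, in units of $(1-\delta)p(1-p)$. By Example 1, a positive contribution requires that $X^*$ use $e_2$ while $e_1$ is available to $Y$.

- If $\alpha=\alpha^*$, this cannot happen, and the average is at most $0$.
- If $\alpha\ne\alpha^*$ and $\alpha'=\alpha$, it happens with probability $p(1-p)$. The average is at most $\lambda-1/\lambda<1$.
- If $\alpha\ne\alpha^*$ and $\alpha'\ne\alpha$, it again happens with probability $p(1-p)$. But with probability at least $p(1-p)^2$, the solution $X^*$ uses $e_1$ and neither element is available to $Y$. The average is at most $-\gamma$.

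Put $\mu=\Pr[\alpha\ne\alpha^*]$. By (8), the second case has probability at most $\varepsilon\mu$. The omitted sites with $\alpha\ne\alpha^*$ have probability at most $\varepsilon\mu$, by the bound on the share of one agent in a fibre. Hence, for small $\varepsilon$,
$$\rho(X^*,Y)\le(1-\delta)p(1-p)\,\mu\,\big(\varepsilon-\gamma(1-2\varepsilon)\big)\le0 .$$

Thus $z(\delta)=0$, and the supposed algorithm returns a feasible $X$ with $f(X)\le f_0+O(\varepsilon)$. If $\psi$ is unsatisfiable, no such solution exists, by (10) and $\ell>0$. Running the algorithm for its polynomial time bound and checking its output distinguishes the two cases, contrary to (H). ■

**Corollary 2.** *Consider separable assignment with a polynomially solvable single-bin problem, restricted to instances whose optimal solution has accuracy radius at least a fixed number $r$. If $r>\sqrt5-2$, these instances can be solved exactly in polynomial time. If $r<\sqrt5-2$, this is impossible under (H), already for explicitly listed families.*

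*Proof.* Apply Theorem 3 or Theorem 4(a) with a rational $\delta$ strictly between $r$ and $\delta^*$. ■

## 6. Conclusions

For the problems considered here, the percentage level of perturbations decides whether a nearly robust solution can be computed. Above the threshold, the loss incurred in rounding a fractional solution is at most a constant times the regret exposed by resampling it. Below the threshold this fails for some local test, and that test can be turned into a hard instance.

Several questions remain open. The lower bounds use arbitrary long lists of configurations. They therefore do not locate the threshold of the generalized assignment problem, for which we prove only the upper bound $\sqrt5-2$. Hypothesis (H) might be weakened to $\mathrm{NP}\ne\mathrm{RP}$ by a polynomial-size version of Lemma 3. Finally, $K$ is the exact infimum of the attainable constants in (6), but the best ratio for the absolute regret is determined only up to a factor of four.
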